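# Optimal Representations and Long-Step Barriers for Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how efficient a representation of a homogeneous convex cone can be. For every such cone, we compute the least parameter of a logarithmically homogeneous self-concordant barrier with the long-step Hessian estimation property (negative curvature). The optimal barrier of this kind is unique up to an additive constant, and it is hyperbolic. We also compute the least order of a real semidefinite representation without auxiliary variables. Both numbers are explicit functions of the block dimensions of the cone. Both can be exponential in its rank, which is the optimal parameter among unrestricted barriers. The gap remains exponential if the long-step estimate is required only up to a constant factor. For exact long-step barriers, it also remains exponential under lifted representations over arbitrary homogeneous cones.

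**Keywords:** homogeneous cones, semidefinite representations, self-concordant barriers, negative curvature, hyperbolic polynomials, interior-point methods

**AMS Subject Classification:** 90C22, 90C25, 90C51, 52A41

## 1 Introduction, Motivation and Definitions

An interior-point method sees a convex cone through a barrier. When one cone is represented by another, the representation selects the barrier, and with it the parameter $\vartheta$ in the iteration bound $O(\sqrt\vartheta\ln(1/\varepsilon))$. Chua and Tunçel [3] proposed grading representations by the barriers they induce, and compared several semidefinite representations of homogeneous cones in this way. Here we look for the best representation among all possible ones.

All cones are closed, convex and pointed, with nonempty interior. We write $\mathbb S^N_+$ for the cone of real symmetric positive semidefinite matrices of order $N$. A cone is *homogeneous* if its automorphism group is transitive on its interior.

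**Definition 1.1.** ([3]) A *$G$-representation* of $K$ is a linear map $\mathcal L$ such that $x\in\operatorname{int}K\iff\mathcal L(x)\in\operatorname{int}G$. A *lifted-$G$-representation* is a linear map $\mathcal L$ such that $x\in\operatorname{int}K$ if and only if $\mathcal L(x,u)\in\operatorname{int}G$ for some $u$.

A *$\vartheta$-barrier* is a $\vartheta$-logarithmically homogeneous self-concordant barrier [16].

**Definition 1.2.** Let $\gamma\ge1$. A $\vartheta$-barrier $F$ for $K$ is *$\gamma$-long-step* if
$$F''(x+u)\preceq\gamma F''(x)\qquad\text{for all }x\in\operatorname{int}K,\ u\in K.$$
When $\gamma=1$, we call $F$ *long-step*.

If $\sigma x-v\in K$ and $0\le\sigma<1$, the definition gives $F''(x-v)\preceq\gamma(1-\sigma)^{-2}F''(x)$. For $\gamma=1$ this is the estimate of Nesterov and Todd [17], which controls the Hessian all the way to the boundary. Long-step barriers are the barriers with *negative curvature* of [4, 18]. They include the self-scaled barriers, and the barriers $-\ln p$ with $p$ a hyperbolic polynomial [9]. If $F$ is a $\gamma$-long-step $\vartheta$-barrier for $G$ and $\mathcal L$ is a $G$-representation of $K$, then $F\circ\mathcal L$ is one for $K$.

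A homogeneous cone of rank $r$ has optimal barrier parameter $r$ [10]. It is also hyperbolic [9] and SDP-representable [2, 5]. We ask what these representations cost:

- What is the least parameter of a long-step barrier?
- What is the least order of an SDP-representation?
- Can auxiliary variables remove the cost?

The answers use the block dimensions $n_{ij}$, $1\le j\le i\le r$, of the cone, which we recall in Section 2. We have $n_{ii}=1$. For each $j$, define $S_j\subseteq\{j+1,\dots,r\}$ by running through $i$ in increasing order:
$$i\in S_j\iff n_{ij}>\sum_{k\in S_j,\ k<i}n_{ik}.\tag{1}$$
For $j=r,r-1,\dots,1$, let
$$h_j^\gamma:=\max\Big\{1,\ \frac1\gamma\sum_{i\in S_j}h_i^\gamma\Big\},\qquad\text{and let}\qquad h^\gamma(K):=\sum_jh_j^\gamma.$$
We omit the superscript when $\gamma=1$. Finally, let
$$J:=\{j:\ n_{ij}=0\text{ for all }i>j\},\qquad N(K):=\sum_{j\in J}\sum_{k\le j}n_{jk}.$$

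**Theorem 1.1.** *Let $K$ be a homogeneous cone.*

1. *Every $\gamma$-long-step $\vartheta$-barrier for $K$ satisfies $\vartheta\ge h^\gamma(K)$.*
2. *$K$ has a long-step barrier with parameter $h(K)$. This barrier is unique up to an additive constant, and it equals $-\ln p$ for a hyperbolic polynomial $p$.*

**Theorem 1.2.** *A homogeneous cone $K$ admits an $\mathbb S^N_+$-representation if and only if $N\ge N(K)$.*

**Theorem 1.3.** *For all $r,n\ge2$ there is a homogeneous cone $K_{r,n}$ of rank $r$ with the following properties.*

1. *Every $\gamma$-long-step $\vartheta$-barrier for $K_{r,n}$ satisfies $\vartheta\ge(1+1/\gamma)^{r-1}$.*
2. *If $K_{r,n}$ admits a lifted-$G$-representation with $G$ homogeneous, then every long-step $\vartheta$-barrier for $G$ satisfies*
$$\vartheta\ge\min\big\{\sqrt{n/2},\ 2^{\lfloor(r-1)/3\rfloor}\big\}.$$

The cone $K_{r,2}$ has dimension $d<2^{r+1}$. Its optimal barrier parameter is $O(\log d)$, while every long-step barrier for it has parameter at least $d/4$. Part 2, with $n=2^r$, covers every reformulation over direct sums of semidefinite, second-order and other homogeneous cones. We do not settle whether lifted representations over *arbitrary* hyperbolic cones can avoid the exponential growth, and we do not claim that the exponent in Part 2 is sharp.

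The upper bounds in Theorems 1.1 and 1.2 come from known constructions. The polynomial $p$ goes back to Güler [9]. Gouveia, Ito and Lourenço [7] studied minimal hyperbolic polynomials of homogeneous cones and showed that their degree can exceed the rank. Nakashima [15] showed that the degree $2^{r-1}$ occurs, and recursions of the form (1) appear in the work of Ishi [11] and Nakashima [14]. The degree bounds concern polynomials only. Theorem 1.1 applies to barriers that need not be algebraic or invariant.

The representation of order $N(K)$ is the smallest member of Chua's family [2]. Yamasaki and Nomura [21] assemble related realizations from blocks of minimal size, using an oriented graph. For irreducible symmetric cones, Chua and Tunçel [3, Section 4.2] suggested that this member gives the best parameter. Theorem 1.2 shows, for every homogeneous cone, that no SDP-representation of any form is smaller.

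Section 2 contains the geometric lemma behind Theorem 1.1, which we prove in Section 3. In Section 4 we show that a representation can be made invariant without enlarging it. Sections 5 and 6 use this to prove Theorem 1.2 and the second part of Theorem 1.3.

## 2 Homogeneous Cones and Weighted Barriers

We use Ishi's matrix form of the $T$-algebra description. Partition the $m\times m$ matrices into $r\times r$ blocks. Let $e_i$ be the matrix with an identity in block $(i,i)$ and zeros elsewhere. Put $e_S:=\sum_{i\in S}e_i$ and $e:=\sum_ie_i$.

Let $V_{ii}:=\mathbb Re_i$. For $i>j$, let $V_{ij}$ be a space of matrices supported in block $(i,j)$. Suppose that, whenever the indices satisfy $k<j<i$,
$$V_{ij}V_{jk}\subseteq V_{ik},\qquad V_{ik}V_{jk}^T\subseteq V_{ij},\tag{2}$$
and that $aa^T$ is a multiple $|a|^2e_i$ of $e_i$ for every $a\in V_{ij}$. Then $|ab|=|a||b|$ for $a\in V_{ij}$ and $b\in V_{jk}$. Define
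$$n_{ij}:=\dim V_{ij},\qquad\mathcal T:=\bigoplus_{i\ge j}V_{ij},\qquad E:=\{\ell+\ell^T:\ell\in\mathcal T\},\qquad K:=E\cap\mathbb S^m_+.$$
Let $T$ be the group of elements of $\mathcal T$ with positive diagonal, and write $t\cdot x:=txt^T$.

**Proposition 2.1.** ([12]) *The cone $K$ is homogeneous of rank $r$, and $T$ acts simply transitively on $\operatorname{int}K$. Every homogeneous cone is linearly isomorphic to a cone of this form.*

Block Cholesky elimination stays in $E$ by (2), and a zero pivot of a positive semidefinite matrix forces a zero column. Hence every $x\in K$ has the form $t\cdot e_S$ with $t\in T$ and $S\subseteq\{1,\dots,r\}$. The principal submatrices indexed by $S$ form a homogeneous cone, which we denote by $K_S$.

For $x=t\cdot e$, let $\rho_i(x)>0$ be the scalar in the $i$th diagonal block of $t$. The *weighted barrier* with weights $w$ is
$$f_w(x):=-\sum_iw_i\ln\rho_i(x)^2.$$
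It satisfies $f_w(t\cdot x)=f_w(x)+f_w(t\cdot e)$.

Let $\mathcal C_j:=\bigoplus_{i>j}V_{ij}$. The set $S_j$ describes the matrix $yy^T$ for a typical $y\in\mathcal C_j$.

**Lemma 2.1.** *For every $y$ in a dense subset of $\mathcal C_j$ there is $t\in T$, acting only on the block rows below $j$, such that $(ty)(ty)^T=e_{S_j}$.*

*Proof.* We orthonormalize the blocks $y_i\in V_{ij}$ in increasing order of $i$. Suppose that, for indices $k,l<i$, we have $y_k=0$ when $k\notin S_j$, and $y_ky_l^T=\delta_{kl}e_k$ when $k,l\in S_j$. Put
$$U:=\sum_{k\in S_j,\ k<i}V_{ik}y_k\subseteq V_{ij}.$$
The coefficient $a_k$ is recovered from $\sum_la_ly_l$ by multiplying on the right by $y_k^T$. Thus $\dim U=\sum_{k\in S_j,k<i}n_{ik}$.

By (2), replacing $y_i$ with $\tilde y_i:=y_i-\sum_{k<i}(y_iy_k^T)y_k$ is left multiplication by an element of $T$. We have $\tilde y_iy_k^T=0$ for $k<i$, and $\tilde y_i=0$ if and only if $y_i\in U$.

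If $i\notin S_j$, then $U=V_{ij}$ by (1), so $\tilde y_i=0$. If $i\in S_j$, then $U$ is a proper subspace, and for $y_i\notin U$ we can rescale so that $|\tilde y_i|=1$. Since $U$ depends only on the earlier blocks, the process succeeds on a dense set. □

The next lemma drives the lower bounds. It says that moving from $e$ in a suitable direction of $K$ makes $e_j$ look like $e_{S_j}$.

**Lemma 2.2.** *If $S_j\ne\emptyset$, there are $t_\lambda\in T$, $\lambda>0$, such that*
$$t_\lambda\cdot e-e\in K,\qquad v_\lambda:=t_\lambda^{-1}\cdot e_j\longrightarrow e_{S_j}\quad(\lambda\to\infty).$$

*Proof.* Write $S=S_j$. By Lemma 2.1 there is $y\in\mathcal C_j$ with $yy^T=e_S$. For real $\tau$, let
$$u(\tau):=(e+\tau y)\cdot e_j=e_j+\tau(y+y^T)+\tau^2e_S\in K.$$
Let $d\in T$ be the diagonal element with $d\cdot e=e+\lambda e_j+\lambda(\lambda+1)e_S$, and put $t_\lambda:=(e+\lambda y)d$. Since $ye_i=0$ for $i\ne j$,
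$$t_\lambda\cdot e-e=(\lambda+1)u(\lambda)-e_j+\lambda(\lambda+1)e_S=\lambda\,u(\lambda+1)\in K.$$
Since $y^2=0$, we have $t_\lambda^{-1}=d^{-1}(e-\lambda y)$. Therefore
$$v_\lambda=\frac{e_j}{\lambda+1}-\frac{\lambda\,(y+y^T)}{\sqrt{(\lambda+1)(\lambda^2+\lambda+1)}}+\frac{\lambda^2e_S}{\lambda^2+\lambda+1}\longrightarrow e_S.\qquad\square$$

## 3 Efficiency of Long-Step Barriers

### 3.1 The Hyperbolic Barrier

We include a proof of the upper bound, by the inductive construction of [9], in order to identify the weights.

**Proposition 3.1.** *The function $p:=\prod_i\rho_i^{2h_i}$ is a hyperbolic polynomial of degree $h(K)$ with hyperbolicity cone $K$. Consequently, $f_h=-\ln p$ is a long-step $h(K)$-barrier.*

*Proof.* The last statement follows from the first by [9]; see also [18, Section 6]. We prove the first by induction on $r$, the case $r=1$ being clear.

Let $K':=K_{\{2,\dots,r\}}$, with identity $e'$ and polynomial $p'$. Write $x=\xi e_1+y+y^T+x'$, where $y\in\mathcal C_1$. On $\operatorname{int}K$,
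$$p(x)=\xi^{h_1}\,p'(x'-yy^T/\xi).\tag{3}$$

Let $x'\in\operatorname{int}K'$, and choose $c$ with $ce'-x'\in K'$. The polynomial $p'$ is monotone on $K'$, because $-\ln p'$ is a barrier. So, as $\lambda\to\infty$,
$$0<p'(x'+\lambda e_{S_1})\le p'(ce'+\lambda e_{S_1})=O(\lambda^{h_1}).$$
The triangular group of $K'$ preserves $p'$ up to scalars. By Lemma 2.1, $p'(x'+\lambda yy^T)$ therefore has degree at most $h_1$ in $\lambda$ for a dense set of $y$. Its coefficients are polynomials in $(x',y)$, so the degree bound holds identically. Hence (3) is a polynomial, and it is homogeneous of degree $h(K)$.

Let $x$ be real and $\operatorname{Im}\zeta>0$. The imaginary part of $x'+\zeta e'-yy^T/(\xi+\zeta)$ is
$$(\operatorname{Im}\zeta)\big(e'+yy^T/|\xi+\zeta|^2\big)\in\operatorname{int}K'.$$
A hyperbolic polynomial has no zero whose imaginary part is interior to its cone [6]. Thus $p(x+\zeta e)\ne0$, and $p$ is hyperbolic in the direction $e$.

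Finally, $p$ is positive on $\operatorname{int}K$ and vanishes on $\partial K$. So $\operatorname{int}K$ is the component of $\{p\neq0\}$ containing $e$, which is the open hyperbolicity cone. □

### 3.2 Lower Bounds and Uniqueness

We use the following standard properties of a $\vartheta$-barrier; see [16] or [18, Section 1]. Let $x\in\operatorname{int}K$.

- We have $-F'(x)=F''(x)x\in K^*$ and $\langle-F'(x),x\rangle=\vartheta$.
- For $u\in K$, we have $F''(x)[u,u]\le\langle-F'(x),u\rangle^2$.
- If $\delta:=F''(x)[v,v]^{1/2}<1$, then $x+v\in\operatorname{int}K$ and $(1-\delta)^2F''(x)\preceq F''(x+v)\preceq(1-\delta)^{-2}F''(x)$.

Let $F$ be a $\gamma$-long-step $\vartheta$-barrier for $K$. For $t\in T$, the function $F_t(x):=F(t\cdot x)$ is another one. Put
$$g_t:=-F_t'(e),\qquad H_t:=F_t''(e).$$
The first two properties show that $g_t$ and $H_t$ are bounded uniformly in $t$. Since $e-e_i\notin\operatorname{int}K$, the last two show that $\langle g_t,e_i\rangle\ge1$. Also, $\sum_i\langle g_t,e_i\rangle=\vartheta$.

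Let $d\in T$ be diagonal with $d\cdot e=e+\tau e_k$. The third property gives, as $\tau\to0$ and uniformly in $t$,
$$\langle g_{td},e_i\rangle=(1+\tau\delta_{ik})\big(\langle g_t,e_i\rangle-\tau H_t[e_i,e_k]+O(\tau^2)\big).\tag{4}$$

*Proof of Theorem 1.1, Part 1.* The group $T$ is solvable, so it has a right-invariant mean [8]. This is a positive linear functional $M$ on the bounded functions on $T$ such that $M(1)=1$ and $M$ is unchanged by the substitutions $t\mapsto tt'$. Put
$$w_i:=M\langle g_t,e_i\rangle,\qquad\bar H:=M(H_t).$$
Then $w_i\ge1$ and $\sum_iw_i=\vartheta$. Applying $M$ to (4) and comparing the terms of order $\tau$ gives
$$\bar H[e_i,e_k]=\delta_{ik}w_i.$$

Suppose $S_j\ne\emptyset$, and take $t_\lambda$ from Lemma 2.2. Since $t_\lambda\cdot e-e\in K$,
$$\gamma H_t[e_j,e_j]\ \ge\ F_t''(t_\lambda\cdot e)[e_j,e_j]\ =\ H_{tt_\lambda}[v_\lambda,v_\lambda].$$
Apply $M$ and let $\lambda\to\infty$. We obtain
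$$\gamma w_j\ \ge\ \bar H[e_{S_j},e_{S_j}]=\sum_{i\in S_j}w_i.\tag{5}$$
Downward induction on $j$ gives $w_j\ge h_j^\gamma$. Summing over $j$ proves the bound. □

*Proof of Theorem 1.1, Part 2.* By Proposition 3.1, only uniqueness remains. For this we need a version of (5) that holds without averaging.

Let $F$ be long-step, and let $u\in K$. The function $\varphi(x):=\langle-F'(x),u\rangle$ has Hessian $-F'''(x)[u]\succeq0$, so it is convex. For $v\in\operatorname{int}K$, we have $\varphi(x+\lambda v)=\lambda^{-1}\varphi(v+x/\lambda)\to0$. So $\varphi$ is nonincreasing in the direction $v$, and by continuity in every direction of $K$. Equivalently,
$$F''(x)u\in K^*\qquad(x\in\operatorname{int}K,\ u\in K).\tag{6}$$
The same holds for every $F_t$.

Let $\mu_i:=\inf_t\langle g_t,e_i\rangle\ge1$. If $S_j\neq\emptyset$, then monotonicity and Lemma 2.2 give
$$\langle g_t,e_j\rangle\ \ge\ \langle-F_t'(t_\lambda\cdot e),e_j\rangle=\langle g_{tt_\lambda},v_\lambda\rangle\ \ge\ \sum_{i\in S_j}\mu_i-o(1).$$
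Here we used that $g$ is uniformly bounded. Hence $\mu_j\ge h_j$ for all $j$.

Now suppose $\vartheta=h(K)$. Then $\langle g_t,e_i\rangle=h_i$ for all $t$ and $i$. By (4), $H_t[e_i,e_k]=\delta_{ik}h_i$ for all $t$.

Fix $t$ and $i$, and put $s:=H_te_i$. By (6), $s\in K^*$. Let $a\in V_{kl}$ with $k>l$. For all real $\tau$,
$$0\le\langle s,(e+\tau a)\cdot e_l\rangle=\langle s,e_l\rangle+\tau\langle s,a+a^T\rangle+\tau^2|a|^2\langle s,e_k\rangle.$$
One of $k,l$ differs from $i$, so the constant or the quadratic coefficient is zero. Therefore the linear coefficient is zero.

It follows that $g_t=\sum_iH_te_i$ vanishes on all off-diagonal blocks and takes the value $h_i$ at $e_i$. Thus $g_t$ is the same functional for every $t$ and for every long-step $h(K)$-barrier. By transitivity of $T$, this determines $F'$ everywhere. □

Since $h_j\le\sum_{i>j}h_i$ for $j<r$, we always have $r\le h(K)\le2^{r-1}$. Theorem 1.1 also shows that the optimal parameter $r$ is attained by a long-step barrier exactly when $|S_j|\le1$ for all $j$.

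**Example 3.1.** Let $r,n\ge2$, and let the $i$th diagonal block have order $m_i:=n^{r-i}$. Define $K_{r,n}$ by the blocks
$$V_{ij}:=\big\{I_{m_i}\otimes a^T:\ a\in(\mathbb R^n)^{\otimes(i-j)}\big\}.$$
The two products in (2) are the tensor product and a partial contraction, and $(I\otimes a^T)(I\otimes a)=\|a\|^2I$. So the conditions of Section 2 hold, with $n_{ij}=n^{i-j}$.

Since $n^{i-j}>\sum_{j<k<i}n^{i-k}$, we have $S_j=\{j+1,\dots,r\}$. Hence
$$\sum_{i\ge j}h_i^\gamma\ \ge\ (1+1/\gamma)\sum_{i>j}h_i^\gamma\qquad(j<r),$$
and $h^\gamma(K_{r,n})\ge(1+1/\gamma)^{r-1}$. This proves Part 1 of Theorem 1.3.

The cone $K_{r,2}$ has dimension $2^{r+1}-r-2$, with $h(K_{r,2})=2^{r-1}$ and $N(K_{r,2})=2^r-1$. □

## 4 Invariance for Representations

Let $G$ be a second homogeneous cone in the form of Section 2, with space $E_G$, group $T_G$ and identity $e_G$.

A *lift* of $K$ over $G$ is a pair $(V,\pi)$, where $V\subseteq E_G$ is a subspace and $\pi:V\to E$ is a linear map with $\pi(V\cap\operatorname{int}G)=\operatorname{int}K$. A lifted-$G$-representation $\mathcal L$ gives a lift, with $V$ the range of $\mathcal L$ and $\pi(\mathcal L(x,u)):=x$. This map is well defined because $K$ is pointed. The $G$-representations correspond to the lifts with $\pi$ bijective.

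We call a lift *bounded* if $G\cap\ker\pi=\{0\}$. In that case $\pi(V\cap G)$ is closed [19, Theorem 9.1], so it equals $K$.

The next proof combines two known ideas. One is the normalization of a lift by an automorphism of the representing cone; see [1] for homogeneous cones. The other is the real form of Borel's fixed point argument [20].

**Proposition 4.1.** *Suppose that $K$ has a bounded lift over $G$. Then it has a bounded lift $(V,\pi)$, with the same value of $\dim V$ and with $e_G\in V$ and $\pi(e_G)=e$, for which there is a continuous injective homomorphism $\beta:T\to T_G$ satisfying*
$$\beta(t)\cdot V=V,\qquad\pi(\beta(t)\cdot X)=t\cdot\pi(X)\qquad(t\in T,\ X\in V).$$

*Proof.* An element $(t,b)\in T\times T_G$ sends a bounded lift $(V,\pi)$ to the bounded lift $(b\cdot V,\ X\mapsto t\cdot\pi(b^{-1}\cdot X))$.

The fibre $\{X\in V\cap G:\pi(X)=e\}$ is compact and meets $\operatorname{int}G$. So $\ln\det$ has a unique maximizer on it. Call the lift *centred* if this maximizer is $e_G$. Equivalently, $e_G\in V$, $\pi(e_G)=e$, and the trace vanishes on $\ker\pi$. By simple transitivity, exactly one $b\in T_G$ makes a given bounded lift centred.

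Every centred lift satisfies
$$X\in V\cap G,\quad ce-\pi(X)\in K\quad\Longrightarrow\quad\operatorname{tr}X\le c\operatorname{tr}e_G.\tag{7}$$
Indeed, choose $X'\in V\cap G$ with $\pi(X')=ce-\pi(X)$. Then $X+X'-ce_G$ lies in $\ker\pi$ and has trace zero.

Let $Z$ be the set of centred lifts with the given dimension. We identify $(V,\pi)$ with the pair of matrices $(\Pr_V,\pi\circ\Pr_V)$, where $\Pr_V$ is the orthogonal projection. Then $Z$ is nonempty and semialgebraic.

*The set $Z$ is compact.* If $X\in V$ has operator norm at most one, then $e_G\pm X\in G$, so $e\pm\pi(X)\in K$. Thus $Z$ is bounded.

Let $(V,\pi)$ be the limit of $(V_k,\pi_k)\in Z$. Then $e_G\in V$ and $\pi(e_G)=e$. If $X\in V\cap\operatorname{int}G$, then $\Pr_{V_k}X\in G$ for large $k$, so $\pi(X)\in K$. Hence $\pi(V\cap G)\subseteq K$. Conversely, each $x\in K$ has preimages in $V_k\cap G$, and these are bounded by (7). So $\pi(V\cap G)=K$, and $(V,\pi)$ is a lift [19, Theorem 6.6].

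Since $\pi$ is onto, $\ker\pi_k$ converges to $\ker\pi$. The trace therefore vanishes on $\ker\pi$, and $(V,\pi)\in Z$.

*The group $T$ acts continuously on $Z$.* For $t\in T$ and $z\in Z$, let $b=b(t,z)$ be the unique element such that $t*z:=(t,b)z$ is centred. By uniqueness, this defines a semialgebraic group action.

In the lift $z$, the point $b^{-1}\cdot e_G$ lies over $t^{-1}\cdot e$. In the lift $t*z$, the point $b\cdot e_G$ lies over $t\cdot e$. By (7), both $b$ and $b^{-1}$ are bounded when $t$ ranges over a compact set. Closedness of $Z$ and uniqueness now show that $b(t,z)$ is continuous.

*The action has a fixed point.* Choose a basis of $\bigoplus_{i>j}V_{ij}$ consisting of elements of single blocks, ordered by decreasing $i-j$. List the one-parameter groups $\{e+\tau a:\tau\in\mathbb R\}$ for the basis elements $a$, followed by the groups $\{e+(\tau-1)e_i:\tau>0\}$. Together they generate $T$. Each initial segment of the list generates a normal subgroup.

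Suppose that the groups in an initial segment have a common fixed point $z$. Let $c(\tau)$ be the next group. By normality, every $c(\tau)*z$ is also fixed by the initial segment. This semialgebraic curve lies in the compact set $Z$, so it has a limit as $\tau\to\infty$. By continuity, the limit is fixed by the initial segment and by $c$. Induction gives a point $z$ fixed by $T$.

Put $\beta(t):=b(t,z)$. By uniqueness, $\beta$ is a homomorphism. If $\beta(t)=e_G$, then $t$ acts trivially on $E$, so $t=e$. □

## 5 Smallest SDP-Representations

Let
$$w_k^*:=\sum_{j\in J,\ j\ge k}n_{jk},\qquad\text{so that}\qquad N(K)=\sum_kw_k^*.$$
We first bound each weight separately for representations that induce a weighted barrier.

**Lemma 5.1.** *Let $\mathcal L$ be an $\mathbb S^N_+$-representation of $K$ with $\mathcal L(e)=I$ and $-\ln\det\mathcal L=f_w$. Then $\sum_kw_k=N$, and $w_k\ge w_k^*$ for every $k$.*

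*Proof.* For $t\in T$ and $\lambda>0$,
$$\det\mathcal L(t\cdot e+\lambda\,t\cdot e_k)=(1+\lambda)^{w_k}\det\mathcal L(t\cdot e).$$
So the positive semidefinite matrix $\mathcal L(t\cdot e_k)$ has rank $w_k$. Taking $t=e$ shows that $P_k:=\mathcal L(e_k)$ is an orthogonal projection. These projections sum to $I$, so they are mutually orthogonal and $\sum_kw_k=N$.

Since $e-e_k\in\partial K$, we have $P_k\ne0$. This settles the case $k\in J$, where $w_k^*=1$.

Let $k\notin J$, and let $y=\sum_jy_j$ belong to $W:=\bigoplus_{j\in J,\,j>k}V_{jk}$. For $j>j'$ in $J$, we have $y_jy_{j'}^T\in V_{jj'}=\{0\}$. Hence $yy^T=\sum_j|y_j|^2e_j$. Put
$$Y:=\mathcal L(y+y^T),\qquad D:=\sum_j|y_j|^2P_j.$$
For every real $\tau$, the matrix
$$\mathcal L\big((e+\tau y)\cdot e_k\big)=P_k+\tau Y+\tau^2D$$
is positive semidefinite of rank $w_k$.

Split $\mathbb R^N$ into the range and the kernel of $P_k$. The diagonal blocks of this matrix are $I+\tau Y_{11}$ and $\tau Y_{22}+\tau^2D$. Semidefiniteness for all $\tau$ forces $Y_{11}=0$ and $Y_{22}=0$. The rank condition then says that the Schur complement vanishes, that is,
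$$Y_{12}^TY_{12}=D.$$

For each $j\in J$, choose a unit vector in the range of $P_j$, and let $v$ be the sum of these vectors. The linear map $y\mapsto\mathcal L(y+y^T)v$ takes $W$ into the range of $P_k$. It satisfies
$$\|Yv\|^2=v^TDv=\sum_j|y_j|^2,$$
so it is injective. Thus $w_k\ge\dim W=w_k^*$. □

*Proof of Theorem 1.2.* Suppose that $K$ has an $\mathbb S^N_+$-representation. Apply Proposition 4.1 with $G=\mathbb S^N_+$ and $\dim V=\dim E$. We obtain a representation $\mathcal L=\pi^{-1}$ with
$$\mathcal L(t\cdot e)=\beta(t)\beta(t)^T.$$
The map $\det\beta$ is a continuous homomorphism from $T$ to the positive reals. For $a\in V_{ij}$ with $i>j$, the element $e+a$ is conjugate in $T$ to its square $e+2a$. So $\det\beta(e+a)=1$. Therefore $\det\beta(t)$ is a product of powers of the diagonal scalars of $t$. This means that $-\ln\det\mathcal L=f_w$ for some $w$. Lemma 5.1 gives $N\ge N(K)$.

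For the converse we recall the construction of [2]. For $j\in J$ and $\xi\in\mathcal R_j:=\bigoplus_{k\le j}V_{jk}$, define $q_x(\xi)$ by
$$\xi x\xi^T=q_x(\xi)\,e_j.$$
The left side is indeed a multiple of $e_j$. For $x=t\cdot e$ this holds because $\xi t\in\mathcal R_j$, and it extends to all $x\in E$ by linearity.

The direct sum of these quadratic forms over $j\in J$ is linear in $x$ and has order $N(K)$. It is positive definite for $x\in\operatorname{int}K$.

Let $x=t\cdot e_S\in\partial K$, and take $k\notin S$. Multiplying nonzero blocks along a maximal chain starting at $k$ gives some $j\in J$ and $0\ne a\in V_{jk}$. Then $q_x(at^{-1})=0$. So the convex set on which the direct sum is positive definite contains $\operatorname{int}K$ and misses $\partial K$. It therefore equals $\operatorname{int}K$. Larger orders are obtained by appending diagonal entries $\operatorname{tr}x$. □

After reversing the indices and transposing, $J$ is the smallest index set admissible in [3, Section 4.2].

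**Example 5.1.** Theorems 1.1 and 1.2 give the following exact values.

| Cone $K$ | Rank | Least long-step parameter | Least SDP order |
|---|---|---|---|
| Second-order cone in $\mathbb R^{n+1}$, $n\ge2$ | $2$ | $2$ | $n$ |
| Complex Hermitian, order $r$ | $r$ | $r$ | $2r-1$ |
| Quaternion Hermitian, order $r$ | $r$ | $r$ | $4r-3$ |
| Exceptional symmetric cone | $3$ | $3$ | $17$ |
| Matrix-norm cone | $s+1$ | $s+\min\{s,k\}$ | $s+k$ |
| $K_{r,n}$ | $r$ | $2^{r-1}$ | $(n^r-1)/(n-1)$ |

The matrix-norm cone is the closure of $\{(x,u,\tau):\tau>0,\ x\succ uu^T/\tau\}$ with $u\in\mathbb R^{s\times k}$, as in [3, Example 1.2].

The first row shows that the Euclidean ball in $\mathbb R^n$ needs matrices of order $n$. Kummer [13] proved this when $n$ is not of the form $2^k+1$. □

**Example 5.2.** Chua and Tunçel measure a representation inducing $f_w$ by the ratio of its smallest to its largest weight. Their guaranteed neighbourhood of the central path has size proportional to the square root of this ratio [3, Corollary 6.1].

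If an SDP-representation of $K_{r,n}$ induces $f_w$, then $f_w$ is long-step and $\langle g_t,e_i\rangle=w_i$ for all $t$. So (5) gives $w_j\ge\sum_{i>j}w_i$, and the ratio is at most $2^{2-r}$. No such representation avoids an exponentially small ratio. □

## 6 Lifted Representations over Homogeneous Cones

We need two facts about the representing cone. The first allows us to pass to principal subcones.

**Lemma 6.1.** *Let $G$ be homogeneous.*

1. *We have $h(G_S)\le h(G)$ for every nonempty index set $S$.*
2. *If $K$ has a lift over $G$, then it has a bounded lift over some $G_S$.*

*Proof.* Set to zero all off-diagonal blocks that do not have both indices in $S$. This gives a $G$-representation of the direct sum of $G_S$ and an orthant. By (1), the value of $h$ for this direct sum is at least $h(G_S)$. Theorem 1.1 now gives Part 1.

For Part 2, suppose that $G\cap\ker\pi$ contains a nonzero element. After applying an element of $T_G$, we may assume that it is $e_{S^c}$, where $S^c$ denotes the complement of $S$. The set $S$ is nonempty, since $0\notin\operatorname{int}K$.

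Write $X_S$ for the principal submatrix of $X$. If $X\in V$ and $X_S\succ0$, then $X+\lambda e_{S^c}\succ0$ for large $\lambda$, so $\pi(X)\in\operatorname{int}K$. If $X_S=0$, apply this to $X^0+\tau X$, with $X^0\in V\cap\operatorname{int}G$ and $\tau\in\mathbb R$. Pointedness of $K$ gives $\pi(X)=0$.

Thus $\pi$ induces a lift over $G_S$, which has smaller rank. Repeating the step proves Part 2. □

The second fact is that a chain of large blocks forces $h$ to grow exponentially.

**Lemma 6.2.** *If a homogeneous cone of rank $r$ has $n_{k+1,k}\ge5$ for all $k<r$, then $h_1\ge2^{\lfloor(r-1)/3\rfloor}$.*

*Proof.* Since $k+1\in S_k$, we have $h_k\ge h_{k+1}$. It suffices to prove $h_k\ge2h_{k+3}$, and we take $k=1$ to simplify the notation.

If $S_1$ contains $3$ or $4$, then $h_1\ge h_2+h_4\ge2h_4$. If $4\in S_2$, then $h_1\ge h_2\ge h_3+h_4\ge2h_4$. Suppose that neither case holds. Then (1) gives
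$$n_{31}\le n_{32},\qquad n_{41}\le n_{42}\le n_{43}.$$
Right multiplication by a nonzero block element is injective, so all three inequalities are equalities. For nonzero $a\in V_{21}$ and $c\in V_{32}$, the right multiplications
$$R_a:V_{42}\to V_{41},\qquad R_c:V_{43}\to V_{42}$$
are therefore bijective. Moreover, $V_{32}a=V_{31}$.

Let $\mathcal U:=\{R_c:c\in V_{32}\}$, and consider the associative algebra
$$\mathcal D:=\{D\in\operatorname{End}(V_{42}):D\,\mathcal U\subseteq\mathcal U\}.$$
If $0\ne D\in\mathcal D$ and $c\ne0$, then $DR_c$ is a nonzero element of $\mathcal U$. It is thus invertible, and so is $D$. By Frobenius' theorem on real associative division algebras, $\dim\mathcal D\le4$.

Fix $0\ne a_0\in V_{21}$. For every $a\in V_{21}$ and $c\in V_{32}$ there is $c'\in V_{32}$ with $ca=c'a_0$. This says that $R_{a_0}^{-1}R_aR_c=R_{c'}$. Hence $a\mapsto R_{a_0}^{-1}R_a$ is an injective linear map from $V_{21}$ into $\mathcal D$, which contradicts $n_{21}\ge5$. □

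*Proof of Theorem 1.3, Part 2.* By Theorem 1.1, it suffices to bound $h(G)$ from below. By Lemma 6.1, we may assume that the lift is bounded. Let $R\le h(G)$ be the rank of $G$. If $R^2>n/2$, we are done. So assume $n\ge2R^2$.

Let $\beta$ be the homomorphism of Proposition 4.1. Its differential $\phi:\mathcal T\to\mathcal T_G$ is an injective linear map that preserves commutators.

Call a block of $\mathcal T_G$ *small* if its dimension is at most four. All diagonal blocks are small, and the small blocks have total dimension at most
$$R+4\binom R2<2R^2\le n.$$
In $K_{r,n}$, each space $V_{k+1,k}$ has dimension $n$. So for each $k<r$ there is a nonzero $a_k\in V_{k+1,k}$ such that all small blocks of $\phi(a_k)$ vanish.

We have
$$[a_{r-1},[a_{r-2},\dots,[a_2,a_1]\dots]]=a_{r-1}\cdots a_2a_1\ne0.$$
Since $\phi$ is injective, the corresponding commutator of the matrices $\phi(a_k)$ is nonzero. Hence the product of these $r-1$ matrices, in some order, is nonzero.

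Each factor is strictly lower block triangular and is supported on blocks of dimension at least five. So there are indices $i_1<\dots<i_r$ of $G$ such that every block $(i_{k+1},i_k)$ has dimension at least five. With $S:=\{i_1,\dots,i_r\}$, Lemmas 6.1 and 6.2 give
$$h(G)\ \ge\ h(G_S)\ \ge\ 2^{\lfloor(r-1)/3\rfloor}.\qquad\square$$
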